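\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Identification of wave equations from their energy]
{Identification of stochastic wave equations from one path of their energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damped semilinear wave equations with additive Wiener noise are considered when only the total energy is observed. One path of this scalar process, on an arbitrarily short time interval, is shown to determine the domain, the nonlinearity, the noise covariance and the whole solution, up to an isometry and a sign. The damping is estimated consistently from the same path. Consequently, the energies of two non--isomorphic equations have mutually singular laws. No genericity of the domain or of the noise is assumed. For linear equations whose covariance has simple spectrum, the complete invariant is found, and it does not determine the domain.
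\end{abstract}

\maketitle

\section{Introduction}

In statistical inference for stochastic wave equations, the domain is usually given and a few coefficients are estimated from spatially resolved data. Examples of such data are a growing number of Fourier modes \cite{LL1,LL2}, local measurements \cite{Z,TZ} and discrete samples of the field \cite{TTZ}. Jan\'ak \cite{J1} showed that spatial resolution is not necessary. For the linear equation, with a known covariance which need not commute with the Laplacian, the time averages of $\|\partial_tu\|^2$ and $\|\nabla u\|^2$ yield consistent estimators of the damping and of the wave speed as $T\to\infty$ (see \cite{J2} for linear functionals). This raises the question of how much of an equation is determined by its energy.

We answer this question for the equation
\begin{equation}\label{wave}
\begin{aligned}
\frac{\partial^2u}{\partial t^2}&=\Delta u-f(u)-2a\frac{\partial u}{\partial t}+\eta
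&&\text{in }(0,T)\times D,\\
u&=0&&\text{on }(0,T)\times\partial D,
\end{aligned}
\end{equation}
where $D$ is a bounded Lipschitz domain in a Riemannian manifold and the noise $\eta$ is white in time with spatial covariance $Q$. The wave speed is part of the metric. The only observation is the real process
\begin{equation}\label{energy}
\cE(t)=\int_D\Big(\Big|\frac{\partial u}{\partial t}\Big|^2+|\nabla u|^2+2F(u)\Big),
\qquad 0\le t\le T,
\end{equation}
where $F(s)=\int_0^sf$. The time $T>0$ is fixed and may be arbitrarily small. The domain, its dimension and metric, the function $f$, the operator $Q$, the number $a$ and the initial state are all unknown.

The main result is Theorem \ref{main}. It applies, for instance, to the sine--Gordon equation in any dimension and to the defocusing cubic equation on smooth domains of dimension at most three.

\begin{quote}
\emph{Almost every path of $\cE$ determines $D$, $f$, $Q$ and the function $u$ on $[0,T]\times D$, up to one isometry and one sign. The laws of the energies of two equations coincide if the equations are isomorphic, and are mutually singular otherwise.}
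\end{quote}

Thus the shape of a nonlinear drum, in the sense of Kac \cite{Kac}, is determined by a short record of its energy, although the random force is neither controlled nor known. The nonlinearity is essential. If $f=0$ and $Q$ has simple spectrum, the law of $\cE$ determines exactly the damping and the unitary equivalence class of the Laplacian, the covariance and the initial state (Theorem \ref{linear}). Isospectral drums may then be indistinguishable. Still, in the model of \cite{J1} both parameters are identified in finite time (Example \ref{ex1}).

Earlier results on unknown geometry use other data. In \cite{HLOS}, a non--trapping metric is recovered from a wave driven by white noise and observed on an open set for infinite time. Passive observations on open sets are also used in \cite{FK}. In \cite{Tzou}, a nonlinear wave is observed at one point, but the sources are chosen by the observer. Kempf \cite{Kempf} showed that the spectrum together with the coefficients of a local interaction determines the geometry, and \cite{drum} gives such a reconstruction for drums. Those coefficients are taken there as given. Our Lemma \ref{geometry} is a version of this principle, and is also related to \cite{ABE}. The new step is to obtain the coefficients from a single scalar path.

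It is known that the quadratic variation of an observation reveals further functions of a hidden state; see \cite{Yor} for quadratic Brownian martingales and \cite{CKX} for filtering. We iterate this operation and alternate it with differentiation in time, which is possible because \eqref{wave} is of second order. The main difficulty is to prove that the functionals so obtained are numerous enough when $Q$ has multiple eigenvalues. Here the locality of $f$ is used.

The results concern exact observations, and no rates of convergence are claimed. Nonlinearities with $f''(s)=ce^{\kappa s}$, $c\neq0$, are not covered. For linear equations with multiple eigenvalues of $Q$ only a partial result is proved.

Section \ref{prelim} contains the assumptions and some facts about the solution. In Section \ref{cov}, the Taylor series of the potential energy is recovered from $\cE$. The damping is estimated in Section \ref{est}. The identification theorems are proved in Section \ref{ident} and applied in Section \ref{examples}.

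All function spaces are real. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(D)$. When two equations are compared, the objects of the second one carry a tilde.

\section{Preliminaries}\label{prelim}

Let $D$ be a connected, relatively compact open subset of a smooth Riemannian manifold of dimension $d\ge1$, with nonempty Lipschitz boundary. Let $L=-\Delta$ with the Dirichlet condition. This operator is strictly positive and has compact resolvent, and $\Dom(L)\subset L^\infty(D)$ if $d\le3$. Set
$$V=H^1_0(D)\times L^2(D),\qquad V_1=\Dom(L)\times H_0^1(D),$$
where $H^1_0(D)$ has the norm $\|\nabla\cdot\|$. We write \eqref{wave} as a system for $X=(u,v)$,
\begin{equation}\label{system}
du=v\,dt,\qquad dv=-(Lu+f(u)+2av)\,dt+dW,\qquad X(0)=x_0\in V_1.
\end{equation}
Here $a\in\R$ and $W=\sum_n\sqrt{\lambda_n}\,\beta_ne_n$. The $\beta_n$ are independent Brownian motions on the canonical space $\Omega$, the $e_n$ form an orthonormal basis of $L^2(D)$, and $Qe_n=\lambda_ne_n$ with $\lambda_1\ge\lambda_2\ge\dots>0$. The $e_n$ need not be eigenfunctions of $L$.

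A \emph{model} is a collection $(D,f,Q,a,x_0)$ satisfying two conditions.
\begin{itemize}
\item[(A1)] Each $e_n$ belongs to $\Dom(L)\cap L^\infty(D)$, the linear span $\cS$ of the $e_n$ is dense in $H_0^1(D)$, and $\sum_n\lambda_n\|\nabla e_n\|^2<\infty$.
\item[(A2)] The function $f$ is real analytic and $f(0)=0$. Either each $f^{(k)}$, $k\ge1$, is bounded, or $d\le3$ and almost surely the solution does not explode on $[0,T]$.
\end{itemize}
In the nonlinear theorem we also assume
\begin{itemize}
\item[(A3)] $f''$ is not of the form $ce^{\kappa s}$ with $c,\kappa\in\R$.
\end{itemize}

Condition (A1) holds for $Q=L^{-\gamma}$ with $\gamma>1+d/2$. If $d\le3$, it holds for every Wiener process in $\Dom(L)$ whose increments have full support. In the first case of (A2), condition (A3) says only that $f$ is not linear. For a polynomial it says that the degree is at least three. It implies that the analytic functions $f''$ and
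$$\delta_f=f''f^{(4)}-(f''')^2$$
are not identically zero. Indeed, $\delta_f\equiv0$ would make $f'''/f''$ locally constant.

\begin{proposition}\label{existence}
Equation \eqref{system} has a unique solution with paths in $C([0,T];V_1)$, and
\begin{equation}\label{balance}
d\cE=(\operatorname{Tr}Q-4a\|v\|^2)\,dt+2\ip{v}{dW}.
\end{equation}
\end{proposition}
\begin{proof}
For Lipschitz $f$, existence and uniqueness in $V$ are standard \cite{DZ}. The linear part generates a group on $V_1$, and the stochastic convolution is continuous in $V_1$ by (A1). Since $f(u)\in C([0,T];H^1_0(D))$, the mild formulation gives the stated regularity. In the second case of (A2), cut off $f$ smoothly outside $[-M,M]$ and stop when $\|u\|_\infty$ reaches $M$. Absence of explosion means that these stopping times eventually exceed $T$. Finally, apply It\^o's formula to $\|v\|^2$ and the ordinary chain rule to the remaining terms of \eqref{energy}.
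\end{proof}

For continuous real functions $x,y$ on $[0,T]$, let $[x,y]$ be their covariation along the dyadic partitions, and put $\{x,y\}=\frac d{dt}[x,y]$, whenever these exist. This operation depends on the two paths only. Suppose that $x,y$ are It\^o processes with continuous coefficients and martingale parts $\int\ip{\varphi}{dW}$ and $\int\ip{\psi}{dW}$. Then
\begin{equation}\label{bracket}
\{x,y\}=\ip{Q\varphi}{\psi}\quad\text{on }[0,T],\quad\PP\text{--a.s.}
\end{equation}
The convergence is almost sure because, after localization, the mean square error for the $k$th partition is $O(2^{-k})$.

\begin{lemma}\label{level}
Assume (A3). Almost surely, $f''(u)\ne0$ and $\delta_f(u)\neq0$ almost everywhere in $(0,T)\times D$.
\end{lemma}
\begin{proof}
Take jointly measurable versions of the terms in \eqref{system}. For almost every $\xi\in D$, the process $v(\cdot,\xi)$ is a continuous semimartingale with quadratic variation $t\sum_n\lambda_ne_n(\xi)^2$, and this sum is finite and positive. By the occupation formula \cite{RY}, $v(t,\xi)\ne0$ for almost every $t$. The derivative of the absolutely continuous function $u(\cdot,\xi)$ vanishes almost everywhere on each of its level sets, so these sets are null. Since $f''$ and $\delta_f$ have at most countably many zeros, Fubini's theorem concludes the proof.
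\end{proof}

\section{The energy and its covariations}\label{cov}

Let $\rho_1>\rho_2>\dots$ be the distinct eigenvalues of $Q$. Denote by $E_i$ the eigenspaces, by $m_i$ their dimensions and by $\Pi_i$ the orthogonal projections onto them. Put
$$P_N=\Pi_1+\dots+\Pi_N,\qquad\cS_N=E_1\oplus\dots\oplus E_N.$$

Define the potential energy
$$U(\varphi)=\tfrac12\|\nabla\varphi\|^2+\int_DF(\varphi),\qquad\varphi\in\Dom(L),$$
so that $\cE=\|v\|^2+2U(u)$. For a functional $g$, we write $\partial_ng$ for the derivative in the direction $e_n$, $\nabla g$ for the gradient in $L^2(D)$, and $\nabla^kg$ for the $k$th derivative, viewed as a symmetric form on $\cS$. With $U_{n_1\dots n_k}=\partial_{n_1}\cdots\partial_{n_k}U$ we have
\begin{equation}\label{gradients}
\begin{gathered}
\nabla U=L\varphi+f(\varphi),\qquad\nabla U_n=Le_n+f'(\varphi)e_n,\\
\nabla U_{n_1\dots n_k}=f^{(k)}(\varphi)e_{n_1}\cdots e_{n_k},\quad k\ge2.
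\end{gathered}
\end{equation}
Let $\cR$ be the algebra of real polynomials in the functionals $U_{n_1\dots n_k}$, $k\ge1$. It has countable dimension and is closed under all $\partial_n$. We abbreviate $g(u(t))$ to $g(t)$, similarly for derivatives, and we put $p(t)=\nabla U(u(t))$.

\subsection{Observable functionals}

For $g,h\in\R U+\cR$ define
\begin{gather*}
\Gamma_i(g,h)=\ip{\Pi_i\nabla g}{\Pi_i\nabla h}\in\cR,\qquad
\ell_{g,i}(t)=\ip{\Pi_i\nabla g(t)}{v(t)},\\
K_i(t)=\|\Pi_iv(t)\|^2,\qquad\mu_k(t)=\ip{Q^kv(t)}{v(t)},\qquad v_n(t)=\ip{v(t)}{e_n}.
\end{gather*}
The function $g(t)$ is continuously differentiable, with $\dot g=\ip{\nabla g}{v}$.

\begin{lemma}\label{identities}
Almost surely, for all $g,h\in\R U+\cR$ and all $i,k,n\ge1$,
\begin{align}
\{\cE,\cE\}&=4\mu_1,&\{\cE,\mu_k\}&=4\mu_{k+1},\label{id1}\\
\{\dot g,K_i\}&=2\rho_i\ell_{g,i},&\{\ell_{g,i},\ell_{h,i}\}&=\rho_i\Gamma_i(g,h),\label{id2}\\
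\{\dot g,v_n\}&=\lambda_n\partial_ng,&\{v_n,v_n\}&=\lambda_n.\label{id3}
\end{align}
\end{lemma}
\begin{proof}
If $g\in\cR$, then $t\mapsto\nabla g(t)$ is continuously differentiable in $L^2(D)$ by \eqref{gradients}. The same is true of $f(u(t))$. Applying the product rule to spectral projections of $L$ and passing to the limit, we also get
$$d\ip{Lu}{v}=\|\nabla v\|^2\,dt+\ip{Lu}{dv}.$$
Hence, for every $g\in\R U+\cR$, the process $\dot g$ is an It\^o process with continuous coefficients and martingale part $\int\ip{\nabla g}{dW}$. The corresponding integrands for $\cE$, $\mu_k$, $K_i$, $\ell_{g,i}$ and $v_n$ are $2v$, $2Q^kv$, $2\Pi_iv$, $\Pi_i\nabla g$ and $e_n$. Now use \eqref{bracket}. By bilinearity, only countably many null sets are needed.
\end{proof}

Let $\Omega_0$ be an event of probability one on which Proposition \ref{existence}, Lemma \ref{identities} and, under (A3), Lemma \ref{level} hold. It depends only on the model. The rest of this section is deterministic and concerns outcomes in $\Omega_0$.

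\begin{lemma}\label{flat}
If $g\in\cR$ and $g(t)=0$ on an open interval $J$, then $\nabla^kg(t)=0$ for all $k\ge1$ and $t\in J$.
\end{lemma}
\begin{proof}
We have $\dot g=0$ on $J$, so $\partial_ng=0$ on $J$ by \eqref{id3}. Since $\partial_ng\in\cR$, the argument may be repeated.
\end{proof}

Let $\cF$ be the set of formal expressions built from the symbol $U$ by linear combinations and the operations $\Gamma_i$. Given two models, an expression $g\in\cF$ defines a functional $g$ in the first one and a functional $\tilde g$ in the second one. We say that $\omega\in\Omega_0$ and $\tilde\omega\in\tilde\Omega_0$ \emph{match} if
$$\cE(t,\omega)=\tilde\cE(t,\tilde\omega),\qquad0\le t\le T.$$

\begin{lemma}\label{observable}
If $\omega$ and $\tilde\omega$ match, then for all $i\ge1$, $g\in\cF$ and $t\in[0,T]$,
$$\rho_i=\tilde\rho_i,\qquad K_i(t)=\tilde K_i(t),\qquad g(t)=\tilde g(t),\qquad\ell_{g,i}(t)=\tilde\ell_{g,i}(t).$$
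\end{lemma}
\begin{proof}
By \eqref{id1}, $\mu_k=\tilde\mu_k$ for all $k\ge1$. These are the moments of the compactly supported measures
$$\sum_i\rho_iK_i(t)\delta_{\rho_i}\quad\text{and}\quad\sum_i\tilde\rho_i\tilde K_i(t)\delta_{\tilde\rho_i},$$
which therefore coincide for every $t$. By \eqref{id3}, no $K_i$ or $\tilde K_i$ vanishes identically. Hence $\rho_i=\tilde\rho_i$ and $K_i=\tilde K_i$. It follows that $U=\frac12(\cE-\sum_iK_i)$ takes the same values along both paths. The remaining assertions follow from \eqref{id2} by induction on the expression.
\end{proof}

\subsection{Regular times}

Put $G_i=\Gamma_i(U,U)=\|\Pi_i\nabla U\|^2$. We call $t$ a \emph{regular time} if, for every $N$, the vectors $P_N\nabla G_i(t)$, $i\ge1$, span $\cS_N$. To find such times, we separate the local part of a derivative from its finite rank part.

\begin{lemma}\label{symbol}
Fix $\varphi\in\Dom(L)$ and $k\in\{2,3\}$. For each $h\in\cR$ there is a unique $\sigma_k(h)\in L^\infty(D)$ such that, for some finite--dimensional $Z\subset L^2(D)$,
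$$\nabla^kh(\varphi)(\chi_1,\dots,\chi_k)=\int_D\sigma_k(h)\chi_1\cdots\chi_k,\qquad\chi_j\in\cS\cap Z^\perp.$$
The map $\sigma_k$ is linear, and
$$\sigma_k(gh)=g(\varphi)\sigma_k(h)+h(\varphi)\sigma_k(g),\qquad
\sigma_k(U_{n_1\dots n_j})=f^{(j+k-1)}(\varphi)e_{n_1}\cdots e_{n_j}.$$
\end{lemma}
\begin{proof}
Write $h=\mathcal P(h_1,\dots,h_r)$, where $\mathcal P$ is a polynomial and the $h_j$ are generators of $\cR$. Let $Z$ be spanned by the $\nabla h_j(\varphi)$. Since $k\le3$, every term of the chain rule other than $\sum_j\partial_j\mathcal P\,\nabla^kh_j$ contains a first derivative of some $h_j$, and so vanishes on $Z^\perp$. Together with \eqref{gradients}, this gives existence, and also the formulae once uniqueness is known.

Suppose that $m\in L^\infty(D)$ and that $\int m\chi_1\cdots\chi_k$ vanishes on $\cS\cap Z^\perp$. This space is dense in $Z^\perp$, because $\cS$ is dense and $Z$ has finite dimension. If $k=2$, multiplication by $m$ maps $Z^\perp$ into $Z$, so it has finite rank. The volume measure has no atoms, hence $m=0$. If $k=3$, the previous case gives $m\chi=0$ for all $\chi\in\cS\cap Z^\perp$, and again $m=0$.
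\end{proof}

\begin{proposition}\label{regular}
Assume either (A3), or that $f=0$ and all $m_i=1$. Then the regular times form a dense $G_\delta$ subset of $[0,T]$.
\end{proposition}
\begin{proof}
For fixed $N$, the spanning condition is open in $t$. By Baire's theorem it suffices to show that it holds somewhere in each open interval $J$.

In the linear case, $\nabla G_n=2U_nLe_n$. Since $\partial_nU_n=\ip{Le_n}{e_n}>0$, Lemma \ref{flat} shows that the zero set of $U_n(t)$ is nowhere dense. The vectors $P_NLe_n$, $n\le N$, span $\cS_N$ because $L$ is strictly positive. This proves the claim.

Now assume (A3). Let $r$ be the maximal dimension of the span for $t\in J$, and suppose that $r<\dim\cS_N$.

\emph{Step 1: an orthogonal vector field.} After shrinking $J$, there are $r$ of the vector fields $P_N\nabla G_i$ and a fixed $y\in\cS_N$ which together are linearly independent at all $t\in J$. Take the component of $y$ orthogonal to these $r$ fields and multiply it by their Gram determinant. By Cramer's rule, the result is a field $w=\sum_nw_ne_n$ with values in $\cS_N$ and coefficients $w_n\in\cR$. By maximality of $r$,
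\begin{equation}\label{orth}
w(t)\ne0,\qquad\ip{w(t)}{\nabla G_i(t)}=0,\qquad t\in J,\ i\ge1.
\end{equation}
The map $t\mapsto w(t)$ is continuous in $L^\infty(D)$. Shrinking $J$ again, we find a set $S\subset D$ of positive measure on which $w(t)\neq0$ almost everywhere, for every $t\in J$.

\emph{Step 2: a relation for the force.} Fix $t\in J$ such that $\delta_f(u(t))\ne0$ almost everywhere. Let $(c_i)$ be a finitely supported sequence with
\begin{equation}\label{relation}
\sum_ic_iP_N\nabla G_i(t)=0.
\end{equation}
Put $C=\sum_ic_i\Pi_i$, write $Ce_j=c_j'e_j$, and define
$$g=\sum_ic_iG_i=\sum_jc'_jU_j^2,\qquad h=\sum_nw_n\partial_ng.$$
All sums are finite. By \eqref{orth}, $h$ vanishes on $J$. Lemmas \ref{flat} and \ref{symbol} give $\sigma_2(h)=\sigma_3(h)=0$ at $\varphi=u(t)$.

The terms $\partial_ng\,\sigma_k(w_n)$ in $\sigma_k(h)$ vanish by \eqref{relation}. Since $\partial_ng=2\sum_jc_j'U_jU_{jn}$, we are left with
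$$f^{(k)}(u)\,z+f^{(k+1)}(u)\,w\,Cp=0,\qquad k=2,3,$$
where $z=\sum_{j,n}c_j'U_{jn}w_ne_j$ and everything is evaluated at time $t$. At almost every point of $D$ this is a linear system for $z$ and $w\,Cp$ with determinant $\delta_f(u)\neq0$. Hence $Cp(t)=0$ on $S$.

Any $r+1$ of the vectors $P_N\nabla G_i(t)$ satisfy a nontrivial relation \eqref{relation}. Therefore any $r+1$ of the functions $\Pi_ip(t)$ are linearly dependent on $S$. In other words, for every index set $I$ with $r+1$ elements,
\begin{equation}\label{gram}
\mathcal P_I(\Pi_Ip(t))=0,\qquad\text{where}\quad
\mathcal P_I(y)=\det\Big(\int_S\Pi_iy\,\Pi_jy\Big)_{i,j\in I}
\end{equation}
and $\Pi_I=\sum_{i\in I}\Pi_i$. By Lemma \ref{level} this holds for almost all $t\in J$, and by continuity for all of them.

\emph{Step 3: contradiction.} Fix $t\in J$ and let $H=L+f'(u(t))$. Its kernel has finite dimension. The intersections of $\ker H$ with the spaces $\operatorname{span}\{E_i:i>i_0\}$ decrease to $\{0\}$, so one of them is trivial. Fix such an $i_0$.

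The restrictions of the $e_n$ to $S$ span a dense subspace of the infinite--dimensional space $L^2(S)$. We may thus choose successively $r+1$ distinct indices $i>i_0$ and vectors $y_i\in E_i$ which are linearly independent on $S$. For this index set $I$, the polynomial $\mathcal P_I$ on $E_I=\bigoplus_{i\in I}E_i$ is not zero.

The map $\Pi_IH:\cS\to E_I$ is onto, since a vector of $E_I$ orthogonal to its range belongs to $\ker H$. Choose a subspace $\cS'\subset\cS$ on which it is bijective. Then
$$\cS'\ni\chi\longmapsto\Pi_I\nabla U(u(t)+\chi)\in E_I$$
is a smooth local diffeomorphism at $0$. By \eqref{gram} and Lemma \ref{flat}, its composition with $\mathcal P_I$ vanishes to infinite order at $0$. Hence the polynomial $\mathcal P_I$ vanishes to infinite order at a point, a contradiction.
\end{proof}

\subsection{Summary}

At a regular time the energy determines all derivatives of $U$. For second derivatives, the argument below is the usual expression of a Hessian through the carr\'e du champ (see \cite{BGL}).

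\begin{theorem}\label{jets}
Let $\omega$ and $\tilde\omega$ match, and let $t$ be regular for both. Then there is a unitary operator $R=R_t:L^2(D)\to L^2(\tilde D)$ such that $RQ=\tilde QR$, $Rv(t)=\tilde v(t)$ and
\begin{equation}\label{jet}
\nabla^kU(t)(\chi_1,\dots,\chi_k)=\nabla^k\tilde U(t)(R\chi_1,\dots,R\chi_k)
\end{equation}
for all $k\ge1$ and $\chi_1,\dots,\chi_k\in\cS$.
\end{theorem}
\begin{proof}
All functionals are evaluated at time $t$. The vectors $\Pi_i\nabla g$, $g\in\cF$, span $E_i$, and the vectors $\tilde\Pi_i\nabla\tilde g$ span $\tilde E_i$. By Lemma \ref{observable}, the two families have the same inner products $\Gamma_i(g,h)$. Hence
$$R\,\Pi_i\nabla g=\tilde\Pi_i\nabla\tilde g$$
defines an isometry of $E_i$ onto $\tilde E_i$. The direct sum $R$ is unitary and intertwines $Q$ with $\tilde Q$. The equalities $\ell_{g,i}=\tilde\ell_{g,i}$ give $Rv=\tilde v$.

We prove \eqref{jet}, with an arbitrary $g\in\cF$ in place of $U$, by induction on $k$. The case $k=1$ is the definition of $R$. Assume the statement for all orders up to $k$. Fix $N$ and define a symmetric form on $\cS_N$ by
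$$\Xi_g=\nabla^{k+1}g-\nabla^{k+1}\tilde g(R\,\cdot,\dots,R\,\cdot).$$
The expression $\sum_{i\le N}\Gamma_i(g,h)=\ip{P_N\nabla g}{P_N\nabla h}$ belongs to $\cF$. Its $k$th derivative in directions $\chi_1,\dots,\chi_k\in\cS_N$ is
$$\nabla^{k+1}g(P_N\nabla h,\chi_1,\dots,\chi_k)+\nabla^{k+1}h(P_N\nabla g,\chi_1,\dots,\chi_k)$$
plus contractions, over an orthonormal basis of $\cS_N$, of derivatives of $g$ and $h$ of order at most $k$. By the induction hypothesis, both the whole derivative and these contractions agree in the two models. Thus, for fixed $\chi_2,\dots,\chi_k$, the quantity
$$\Theta(g,h,l)=\Xi_g(P_N\nabla h,P_N\nabla l,\chi_2,\dots,\chi_k)$$
is antisymmetric in $(g,h)$. It is also symmetric in $(h,l)$. A cyclic permutation therefore changes its sign, and three such permutations give $\Theta=0$. Since the vectors $P_N\nabla h$ span $\cS_N$, we conclude that $\Xi_g=0$.
\end{proof}

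\section{Parameter estimation}\label{est}

The damping does not appear in Lemma \ref{identities}, so it has to be found from the drift. Define
$$I_N=\sum_{i\le N}\frac1{\rho_i}\int_0^TK_i\,dt$$
and
\begin{equation}\label{estimator}
\hat a_N=\frac1{4I_N}\sum_{i\le N}\frac1{\rho_i}\Big(m_i\rho_iT-K_i(T)+K_i(0)-2\int_0^T\ell_{U,i}\,dt\Big).
\end{equation}
This is a weighted and corrected form of the kinetic energy estimator of \cite{J1}. In the diagonal linear case it is the spectral maximum likelihood estimator of the damping (cf.\ \cite{LL1}). By Lemma \ref{observable}, it is determined by the path of $\cE$ and the numbers $m_i$. Under (A3), Theorem \ref{jets} shows that the path determines these numbers as well.

Since $Q$ and $L$ are unrelated, the divergence of $I_N$ requires a proof.

\begin{lemma}\label{information}
For every model, $I_N\to\infty$ almost surely.
\end{lemma}
\begin{proof}
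By localization we may assume that $f$ is Lipschitz, and we may decrease $T$. Let $|\cdot|_T$ denote the norm of $L^2(0,T;L^2(D))$ or $L^2(0,T;V)$. Let $\Lambda_n$ be the projection onto the closed span of $\{e_k:k\ge n\}$, and put $s_n=\sum_{k\ge n}\lambda_k$.

Let $\iota_n:\Omega\to\Omega$ change the signs of all $\beta_k$, $k\ge n$. It preserves $\PP$. We compare $Y=X-X\circ\iota_n$ with the solution $Z=(z,\dot z)$ of
$$d\dot z=-Lz\,dt+2\Lambda_n\,dW,\qquad Z(0)=0.$$
The undamped wave group is unitary on $V$. Hence $\mathbb E|Z|_T^2=2T^2s_n$, and Duhamel's formula gives $|Y-Z|_T\le cT|Y|_T$, with $c$ independent of $n$ and $T$. We take $cT\le1/200$. Then
\begin{equation}\label{comparison}
|Y-Z|_T\le\tfrac1{100}|Z|_T.
\end{equation}

With $C(s)=\cos(sL^{1/2})$, It\^o's isometry gives
$$\mathbb E|\Lambda_n\dot z|_T^2\ge2T^2\sum_{k\ge n}\lambda_kc_k,\qquad
c_k=\frac2{T^2}\int_0^T(T-s)\|\Lambda_kC(s)e_k\|^2\,ds.$$
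The matrix $C_{jk}=\ip{C(s)e_j}{e_k}$ is symmetric, so $\sum_{j<k\le M}C_{jk}^2\le\sum_{j\le M}\|\Lambda_jC(s)e_j\|^2$. Consequently,
$$\sum_{k\le M}\|\Lambda_kC(s)e_k\|^2\ge\frac12\sum_{k\le M}\|C(s)e_k\|^2.$$
Moreover, for every $\nu>0$,
$$\frac2{T^2}\int_0^T(T-s)\cos^2(\nu s)\,ds=\frac12+\frac{1-\cos2\nu T}{4\nu^2T^2}\ge\frac12.$$
By the spectral theorem, $\sum_{k\le M}c_k\ge M/4$. The partial sums of $c_k-1/5$ thus tend to infinity. Hence there are infinitely many $n$ such that $\sum_{k=n}^M(c_k-1/5)\ge0$ for all $M\ge n$. From now on we consider only these $n$. Since $\lambda_k$ is nonincreasing, summation by parts yields
$$\mathbb E|\Lambda_n\dot z|_T^2\ge\tfrac25T^2s_n.$$

The fourth moment of the norm of a centered Gaussian vector in a Hilbert space is at most three times the square of the second moment. By the Paley--Zygmund and Markov inequalities, the event
$$A_n=\big\{|\Lambda_n\dot z|_T^2\ge T^2s_n/5,\ \ |Z|_T^2\le48T^2s_n\big\}$$
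has probability at least $\frac1{12}-\frac1{24}=\frac1{24}$. It depends only on $\beta_k$, $k\ge n$. On $A_n$, inequality \eqref{comparison} gives $|\Lambda_n(v-v\circ\iota_n)|_T\ge T\sqrt{s_n}/3$. Therefore
$$A_n\subset B_n\cup\iota_nB_n,\qquad B_n=\big\{|\Lambda_nv|_T\ge T\sqrt{s_n}/6\big\}.$$

Let $B=\{\sup_NI_N<\infty\}$. On $B$ we have
$$\frac{|\Lambda_nv|_T^2}{s_n}\le\sum_{k\ge n}\frac1{\lambda_k}\int_0^Tv_k^2\,dt\longrightarrow0,$$
so $\PP(B\cap B_n)\to0$. Approximating $B$ by events which depend on finitely many $\beta_k$, we obtain
$$\PP(B\,\triangle\,\iota_nB)\to0,\qquad\PP(B\cap A_n)-\PP(B)\PP(A_n)\to0.$$
The first relation gives $\PP(B\cap\iota_nB_n)\to0$, hence $\PP(B\cap A_n)\to0$. The second one then gives $\PP(B)=0$.
\end{proof}

\begin{theorem}\label{damping}
For every model and every fixed $T>0$, the estimator $\hat a_N$ converges to $a$ in probability as $N\to\infty$.
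\end{theorem}
\begin{proof}
By It\^o's formula,
$$dK_i=(m_i\rho_i-2\ell_{U,i}-4aK_i)\,dt+2\ip{\Pi_iv}{dW}.$$
Hence $\hat a_N-a=-M_N/(2I_N)$, where $M_N=\sum_{i\le N}\rho_i^{-1}\int_0^T\ip{\Pi_iv}{dW}$ is the terminal value of a continuous local martingale with terminal quadratic variation $I_N$. By a time change \cite{RY}, for all $\epsilon,r>0$,
$$\PP(|M_N|>\epsilon I_N)\le\PP(I_N<r)+\PP\Big(\sup_{s\ge r}|\beta(s)|/s>\epsilon\Big),$$
where $\beta$ is a Brownian motion. Let $N\to\infty$, using Lemma \ref{information}, and then let $r\to\infty$.
\end{proof}

\begin{corollary}\label{nonsingular}
Suppose that the laws of $\cE$ and $\tilde\cE$ on $C([0,T])$ are not mutually singular. Then any two events of probability one, one for each model, contain a matching pair of outcomes. If in addition $m_i=\tilde m_i$ for all $i$, then $a=\tilde a$.
\end{corollary}
\begin{proof}
Intersect the events with $\Omega_0$ and $\tilde\Omega_0$. By Lusin's theorem, each of them contains a countable union of compact sets, of total probability one, on each of which the energy path depends continuously on the outcome. The two images are Borel sets carrying the two laws, so they intersect.

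For the second assertion, choose a subsequence along which \eqref{estimator} converges almost surely in both models. Take a matching pair in the two convergence events. By Lemma \ref{observable}, the estimators are equal for this pair, and so are their limits.
\end{proof}

\section{Identification of the equation}\label{ident}

\subsection{The nonlinear equation}

By a \emph{signed isometry} we mean an operator
\begin{equation}\label{signed}
R\varphi=\varepsilon\,\varphi\circ\tau,
\end{equation}
where $\varepsilon\in\{-1,1\}$ and $\tau:\tilde D\to D$ is a Riemannian isometry onto $D$. It acts on pairs componentwise.

\begin{lemma}\label{geometry}
In Theorem \ref{jets}, suppose that $f''(u(t))$ and $\tilde f''(\tilde u(t))$ are nonzero almost everywhere. Then $R$ has the form \eqref{signed}, $\tilde u(t)=Ru(t)$, and $\tilde f(s)=\varepsilon f(\varepsilon s)$ for all $s$.
\end{lemma}
\begin{proof}
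We omit $t$. Note that $R\cS=\tilde\cS$.

\emph{Step 1: multiplication operators.} By \eqref{jet} with $k=3$, the operator $R$ conjugates multiplication by $f''(u)\chi$ to multiplication by $\tilde f''(\tilde u)R\chi$, for each $\chi\in\cS$. If a bounded operator $B$ commutes with the first family, then $B\psi=\psi\cdot B1$ for all $\psi\in f''(u)\cS$. This space is dense in $L^2(D)$, so $B$ is a multiplication operator. The commutants of the two families are therefore $L^\infty(D)$ and $L^\infty(\tilde D)$. We obtain an isometric algebra isomorphism $\theta:L^\infty(D)\to L^\infty(\tilde D)$ with
$$R(\psi\varphi)=\theta(\psi)R\varphi.$$

\emph{Step 2: the metric.} Let $q(\varphi,\chi)=\int_D(\nabla\varphi\cdot\nabla\chi+f'(u)\varphi\chi)$. By \eqref{jet} with $k=2$ and the density in (A1), $R$ maps $H_0^1(D)$ onto $H_0^1(\tilde D)$ and carries $q$ to $\tilde q$. For $\psi\in W^{1,\infty}(D)$ and $\varphi\in H^1_0(D)$,
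$$q(\psi\varphi,\psi\varphi)-q(\psi^2\varphi,\varphi)=\int_D|\nabla\psi|^2\varphi^2.$$
The bounded function $\theta(\psi)$ multiplies $H_0^1(\tilde D)$ into itself, so it belongs to $H^1_{\rm loc}(\tilde D)$. The same identity therefore holds for $\theta(\psi)$ and test functions on $\tilde D$. Comparing the two identities, we find
$$|\nabla\theta(\psi)|^2=\theta(|\nabla\psi|^2).$$
The argument applies also to $\theta^{-1}$. Thus $\theta$ is a bijection between the functions which are Lipschitz for the intrinsic distances, and it preserves Lipschitz constants.

Since the boundaries are Lipschitz, the intrinsic completions of $D$ and $\tilde D$ are their compact closures. Taking uniform limits, we see that $\theta$ is an isomorphism of the algebras of continuous functions on these closures. Hence $\theta(\psi)=\psi\circ\tau$ for continuous $\psi$, where $\tau$ is a homeomorphism. The formula
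$$\operatorname{dist}(\xi,\xi')=\sup\{\psi(\xi)-\psi(\xi'):\|\nabla\psi\|_\infty\le1\}$$
shows that $\tau$ preserves distances. By invariance of domain, $d=\tilde d$ and $\tau(\tilde D)=D$. A distance preserving bijection of connected Riemannian manifolds is a smooth isometry \cite{MS}.

Now $R\varphi=(R1)\,\varphi\circ\tau$ for continuous $\varphi$. As $R$ is unitary and $\tau$ preserves volume, $(R1)^2=1$. As $R$ maps test functions into $H^1_0(\tilde D)$, we have $R1\in H^1_{\rm loc}(\tilde D)$. By connectedness, $R1$ is a constant $\varepsilon=\pm1$.

\emph{Step 3: the nonlinearity.} Put $f_*(s)=\varepsilon f(\varepsilon s)$. For $k\ge2$, formula \eqref{jet} now says that $f_*^{(k-1)}(Ru)-\tilde f^{(k-1)}(\tilde u)$ integrates to zero against every product of $k$ elements of $\tilde\cS$. Removing the factors one at a time by density, we get
$$f_*^{(j)}(Ru)=\tilde f^{(j)}(\tilde u)\quad\text{a.e.},\qquad j\ge1.$$
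Let $c=\tilde u-Ru$. By analyticity, $f_*'=\tilde f'(\cdot+c(\xi))$ for almost every $\xi$. Any two such values $c(\xi)$ differ by a period of the nonconstant continuous function $\tilde f'$, so there are at most countably many of them. The gradient of $c\in H^1_0(\tilde D)$ vanishes almost everywhere on each level set. Hence $\nabla c=0$ and $c=0$. Finally, $f_*'=\tilde f'$ and $f_*(0)=\tilde f(0)=0$.
\end{proof}

It remains to show that $R_t$ does not depend on $t$. Let $\cG$ be the group of signed isometries of $D$ which commute with $Q$. It is a Lie group by \cite{MS}, and it is compact by the Arzel\`a--Ascoli theorem. It acts continuously on $L^2(D)$ and commutes with every $P_N$.

\begin{lemma}\label{free}
Almost surely, $\gamma u(t)\ne u(t)$ for all $t\in(0,T]$ and all $\gamma\in\cG\setminus\{I\}$.
\end{lemma}
\begin{proof}
Every nontrivial closed subgroup of a compact Lie group contains a nontrivial element of finite order, and such elements form at most countably many conjugacy classes. It suffices to treat the conjugates of one $\gamma\ne I$.

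The operator $I-\gamma$ has infinite rank, because either $\gamma=-I$ or the underlying isometry moves some ball off itself. Hence, for large $N$, the set
$$\Sigma=\{h\varphi:h\in\cG,\ \varphi\in\cS_N,\ \gamma\varphi=\varphi\}$$
is a smooth image of a manifold of dimension at most $\dim\cS_N-2$. The $\epsilon$--neighbourhood of a bounded part of $\Sigma$ has volume $O(\epsilon^2)$. If a conjugate of $\gamma$ fixes $u(t)$, then $P_Nu(t)\in\Sigma$.

By Girsanov's theorem and localization, the law of $P_Nu$ is absolutely continuous with respect to the law of
$$y(t)=P_N\Big(u(0)+tv(0)+\int_0^tW(s)\,ds\Big).$$
This process has $C^1$ paths, and the densities of $y(t)$ are uniformly bounded for $t\in[t_0,T]$, $t_0>0$. Suppose that $\|y\|+\|\dot y\|\le M$ and that $y$ hits $\Sigma$ during $[t_0,T]$. Then, at one of $O(1/\epsilon)$ grid times, $y$ is within $M\epsilon$ of $\Sigma\cap\{\|\cdot\|\le M\}$. This has probability $O(\epsilon)$. Let $\epsilon\to0$, and then $M\to\infty$ and $t_0\to0$.
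\end{proof}

We remove the exceptional set of Lemma \ref{free} from $\Omega_0$.

\begin{theorem}\label{main}
Let $T>0$ be arbitrary and consider two models satisfying (A3).

1) If $\omega\in\Omega_0$ and $\tilde\omega\in\tilde\Omega_0$ give the same energy path on $[0,T]$, then there is a signed isometry $R\varphi=\varepsilon\,\varphi\circ\tau$ such that
\begin{equation}\label{iso}
\tilde Q=RQR^{-1},\qquad\tilde f(s)=\varepsilon f(\varepsilon s),\qquad\tilde x_0=Rx_0,
\end{equation}
and
$$\tilde X(t,\tilde\omega)=RX(t,\omega),\qquad0\le t\le T.$$
In particular, $D$ and $\tilde D$ are isometric.

2) If $a=\tilde a$ and some signed isometry satisfies \eqref{iso}, then $\cE$ and $\tilde\cE$ have the same law on $C([0,T])$. In all other cases their laws are mutually singular.
\end{theorem}
\begin{proof}
1) The function
$$t\longmapsto\operatorname{vol}\{f''(u(t))=0\}=\inf_{j\ge1}\int_D\big(1-j|f''(u(t))|\big)_+$$
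is upper semicontinuous, and it vanishes almost everywhere by Lemma \ref{level}. Its zero set is thus a dense $G_\delta$. The same holds for the second model. By Proposition \ref{regular} and Baire's theorem, Theorem \ref{jets} and Lemma \ref{geometry} apply at all times of a dense set $\mathcal T\subset(0,T)$. For $t\in\mathcal T$, the operator $R_t$ is a signed isometry which satisfies the first two relations in \eqref{iso} and $\tilde X(t)=R_tX(t)$.

Fix $t_0\in\mathcal T$ and let $R=R_{t_0}$. Then $R^{-1}R_t\in\cG$ for $t\in\mathcal T$. By compactness of $\cG$ and continuity of the paths, for every $t\in(0,T]$ there is $\gamma_t\in\cG$ with
$$R^{-1}\tilde X(t)=\gamma_tX(t).$$
By Lemma \ref{free}, $\gamma_t$ is unique. By compactness it is then continuous in $t$, and $\gamma_{t_0}=I$. Since $R^{-1}\tilde v(t)=\gamma_tv(t)$,
$$(\gamma_{t+h}-\gamma_t)u(t)=R^{-1}\big(\tilde u(t+h)-\tilde u(t)\big)-\gamma_{t+h}\big(u(t+h)-u(t)\big)=o(h).$$

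The elements of the Lie algebra of $\cG$ which annihilate $P_Nu(t)$ form subspaces decreasing with $N$. Their intersection is trivial by Lemma \ref{free}. For some $N$, the orbit map $\gamma\mapsto\gamma P_Nu(t)$ is therefore an immersion. It follows that $\operatorname{dist}(\gamma_{t+h},\gamma_t)=o(h)$. Thus $\gamma_t$ has zero derivative everywhere on $(0,T]$, and $\gamma_t=I$. By continuity, $\tilde X(0)=RX(0)$ as well.

2) If \eqref{iso} holds and $a=\tilde a$, then $RX$ solves the second equation with the noise $RW$ and has the same energy as $X$. The laws coincide by uniqueness. Conversely, suppose that the laws are not singular. Corollary \ref{nonsingular} provides a matching pair, and part 1) gives \eqref{iso}. In particular $m_i=\tilde m_i$ for all $i$, so $a=\tilde a$ by the same corollary.
\end{proof}

\begin{remark}
The event $\Omega_0$ does not depend on the second model, so part 1) holds against all competing models at once. The two models may also be equal. Thus, if no signed isometry other than $I$ preserves $Q$, $f$ and $x_0$, the whole solution is almost surely a function of the path of $\cE$. There is no conflict with the finite speed of propagation, since the energy is an integral over all of $D$.
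\end{remark}

\subsection{The linear equation}

If $f=0$, the relevant parts of Sections \ref{cov} and \ref{est} use only that $L$ is a strictly positive self--adjoint operator with compact resolvent on an infinite--dimensional space. In this subsection $L$ may be any such operator. We then read $\Dom(L^{1/2})$ and $\|L^{1/2}\cdot\|$ for $H^1_0(D)$ and $\|\nabla\cdot\|$, and we omit $L^\infty(D)$ from (A1).

\begin{theorem}\label{linear}
Let $f=\tilde f=0$.

1) If some pair of outcomes matches, then $L$ and $\tilde L$ have the same set of eigenvalues.

2) Suppose that all eigenvalues of $Q$ and $\tilde Q$ are simple. If $a=\tilde a$ and there is a unitary operator $R$ with
\begin{equation}\label{unitary}
\tilde L=RLR^{-1},\qquad\tilde Q=RQR^{-1},\qquad\tilde x_0=Rx_0,
\end{equation}
then $\cE$ and $\tilde\cE$ have the same law. In all other cases their laws are mutually singular.
\end{theorem}
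\begin{proof}
1) Let $L_N=P_NL|_{\cS_N}$ and $g_k=\ip{L_N^kP_N\nabla U}{P_N\nabla U}$. Then
$$g_0=\sum_{i\le N}\Gamma_i(U,U),\qquad g_{k+1}=\frac12\sum_{i\le N}\Gamma_i(U,g_k).$$
By Lemma \ref{observable}, the spectral measure of $L_N$ at the vector $P_Np(t)$ has the same moments in both models, so it is the same measure. If $y$ is an eigenvector of $L_N$, the derivative of $\ip{\nabla U}{y}$ in the direction $y$ is $\ip{Ly}{y}>0$. By Lemma \ref{flat}, $\ip{p(t)}{y}$ is not identically zero. Hence $L_N$ and $\tilde L_N$ have the same set of eigenvalues. By (A1) and the min--max principle, the $j$th eigenvalue of $L_N$ decreases to the $j$th eigenvalue of $L$. The spectrum of $L$ is thus the set of finite limits of eigenvalues of $L_N$ as $N\to\infty$, and the claim follows.

2) Equality of the laws under \eqref{unitary} and $a=\tilde a$ follows from uniqueness. If the laws are not singular, Corollary \ref{nonsingular} gives $a=\tilde a$ and a matching pair. By Proposition \ref{regular}, Theorem \ref{jets} applies at a dense set of times. At these times $R_te_n=\pm\tilde e_n$. Formula \eqref{jet} with $k=2$ and (A1) give $\tilde L=R_tLR_t^{-1}$. The case $k=1$ then gives $\tilde u(t)=R_tu(t)$, and we know that $\tilde v(t)=R_tv(t)$. Let $t\to0$ along a sequence on which each sign converges. The strong limit $R$ still matches the matrix entries of $L$ and $\tilde L$, and so it satisfies \eqref{unitary}.
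\end{proof}

\section{Examples}\label{examples}

\begin{example}\label{ex1}
Consider the wave equation of \cite{J1},
$$\frac{\partial^2u}{\partial t^2}=b\Delta u-2a\frac{\partial u}{\partial t}+\eta,$$
on a known domain, with a known covariance satisfying (A1) and with $x_0\in V_1$. The covariance may be non--diagonal and may have multiple eigenvalues. We observe $\cE=\|v\|^2+b\|\nabla u\|^2$. By Theorem \ref{linear} with $L=-b\Delta$, the path determines the lowest eigenvalue of $L$, and hence $b$. By Corollary \ref{nonsingular}, the laws of $\cE$ for different pairs $(a,b)$ are mutually singular for every $T>0$. The same holds for the plate equation of \cite{J1}, with (A1) and $V_1$ understood for $L=b\Delta^2$.
\end{example}

\begin{example}\label{ex2}
Let $D\subset\R^d$ and consider
$$\frac{\partial^2u}{\partial t^2}=b\Delta u-f(u)-2a\frac{\partial u}{\partial t}+\eta,\qquad
\cE=\int_D\big(v^2+b|\nabla u|^2+2F(u)\big)\,d\xi.$$
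Conditions (A2) and (A3) hold for $f(s)=\kappa\sin s$, $\kappa\ne0$, in every dimension. They also hold for $f(s)=\kappa s^3$, $\kappa>0$, if $d\le3$ and $\partial D$ is smooth. In that case \eqref{balance} prevents explosion in $V$, and the inequality $\|\nabla(u^3)\|\le C\|u\|_{H^1}^2\|u\|_{H^2}$ prevents explosion in $V_1$.

Passing to the domain $b^{-1/2}D$ and multiplying $u$ by $b^{d/4}$, we reduce the equation to \eqref{wave} without changing its energy. By Theorem \ref{main}, the path of $\cE$ determines the dimension $d$ and the domain $b^{-1/2}D$ up to a rigid motion, for any unknown covariance satisfying (A1). If the volume of $D$ is known, the path determines both $b$ and the shape of $D$.
\end{example}

\begin{example}\label{ex3}
Let $D$ and $\tilde D$ be the isospectral, non--congruent polygons of \cite{GWW}. On each of them let $(e_n)$ be a Dirichlet eigenbasis ordered by the eigenvalues, and take $\lambda_n=2^{-n}$, $x_0=0$ and the same damping. For $f=0$, the two energy processes have the same law on every time interval. For $f(s)=\kappa\sin s$, their laws on $[0,T]$ are mutually singular, however small $T>0$ and $|\kappa|>0$ are.
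\end{example}

\begin{thebibliography}{99}

\bibitem{ABE} W. Arendt, M. Biegert, A. F. M. ter Elst, \emph{Diffusion determines the manifold}, J. Reine Angew. Math. 667 (2012), 1--25.

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{drum} \emph{Can one hear the shape of a drum? Yes, if struck hard enough}, preprint, arXiv:2612.29008.

\bibitem{CKX} D. Crisan, M. Kouritzin, J. Xiong, \emph{Nonlinear filtering with signal dependent observation noise}, Electron. J. Probab. 14 (2009), 1863--1883.

\bibitem{DZ} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{FK} A. Feizmohammadi, K. Krupchyk, \emph{Inverse spectral problems with sparse data and applications to passive imaging on manifolds}, arXiv:2507.22723.

\bibitem{GWW} C. Gordon, D. Webb, S. Wolpert, \emph{One cannot hear the shape of a drum}, Bull. Amer. Math. Soc. 27 (1992), 134--138.

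\bibitem{HLOS} T. Helin, M. Lassas, L. Oksanen, T. Saksala, \emph{Correlation based passive imaging with a white noise source}, arXiv:1609.08022.

\bibitem{J1} J. Jan\'ak, \emph{Parameter estimation for stochastic partial differential equations of second order}, arXiv:1806.04045.

\bibitem{J2} J. Jan\'ak, \emph{Parameter estimation for stochastic wave equation based on observation window}, arXiv:1806.07743.

\bibitem{Kac} M. Kac, \emph{Can one hear the shape of a drum?}, Amer. Math. Monthly 73 (1966), no. 4, part II, 1--23.

\bibitem{Kempf} A. Kempf, \emph{The metric from energy-momentum non-conservation: Generalizing Noether and completing spectral geometry}, arXiv:2506.11186.

\bibitem{LL1} W. Liu, S. V. Lototsky, \emph{Estimating speed and damping in the stochastic wave equation}, arXiv:0810.0046.

\bibitem{LL2} W. Liu, S. V. Lototsky, \emph{Parameter estimation in diagonalizable stochastic hyperbolic equations}, arXiv:0906.4353.

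\bibitem{MS} S. B. Myers, N. E. Steenrod, \emph{The group of isometries of a Riemannian manifold}, Ann. of Math. 40 (1939), 400--416.

\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{TTZ} A. Tiepner, M. Trabs, E. Ziebell, \emph{Statistical inference for the stochastic wave equation based on discrete observations}, arXiv:2602.04708.

\bibitem{TZ} A. Tiepner, E. Ziebell, \emph{Parameter estimation in hyperbolic linear SPDEs from multiple measurements}, arXiv:2407.13461.

\bibitem{Tzou} L. Tzou, \emph{Determining Riemannian manifolds from nonlinear wave observations at a single point}, arXiv:2102.01841.

\bibitem{Yor} M. Yor, \emph{Les filtrations de certaines martingales du mouvement brownien dans $\R^n$}, S\'eminaire de Probabilit\'es XIII, Lecture Notes in Math. 721, Springer, 1979, 427--440.

\bibitem{Z} E. Ziebell, \emph{Non-parametric estimation for the stochastic wave equation}, arXiv:2404.18823.

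\end{thebibliography}

\end{document}
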